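# Inclusion and Efficient Learning of the Typed Languages of CCGs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Classical Categorial Grammar (CCG) assigns categories to words. A category carries a semantic type, in Montague's sense, and tells on which side each argument is found. Large classes of CCGs are identifiable in the limit from strings (Kanazawa, 1998). However, consistent identification is NP-hard even for rigid grammars (Costa Florêncio, 2002), and the efficient algorithms of Buszkowski and Penn (1990) and of Besombes and Marion (2008) need derivation structures as input.

Dudau-Sofronie, Tellier and Tommasi (2003) proposed to give the learner the type of each word instead of the structure of each sentence. They introduced a class $\mathcal G_{Type}$ that generates all structure languages of CCGs and is identifiable from such typed examples. They gave no efficient algorithm, and they asked whether inclusion of typed languages, on which their learning strategy depends, is decidable.

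We answer this question and show that the answer depends on the order of the types. At order two, inclusion is undecidable, even for rigid grammars over Montague's two basic types. At order one, inclusion in $\mathcal G_{Type}$ is decidable in polynomial time.

The positive result comes from a reconstruction theorem: at order one, a typed language can be computed in polynomial time from one suitably chosen shortest sentence for each typed word. This gives an efficient learner that needs no structures, negative examples or queries. It applies to a class that still produces every structure language of a CCG, including the ambiguous ones. We also prove that finding a grammar of $\mathcal G_{Type}$ consistent with an arbitrary typed sample is NP-hard. Delpeuch (2014) proved this for other type systems and left the categorial case open.

The closest positive results concern very simple grammars, which are the rigid grammars of order one with forward slashes only. Their inclusion problem is decidable (Wakatsuki and Tomita, 1993), and their efficient learning from strings is studied by Yokomori (2003) and Yoshinaka (2009). These grammars are deterministic, a property that is lost when both slashes are allowed. On the negative side, Vishnikin and Okhotin (2025) encode every context-free language in a rigid grammar with higher-order categories. We borrow their idea that a fixed string of categories can make a choice. Our construction has to make this choice at order one, and it has to produce two grammars with identical types.

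Section 2 gives the definitions. Section 3 proves the results on inclusion and the reconstruction theorem. Section 4 deals with learning, and Section 5 concludes.

## 2 Typed Languages and Their Order

### 2.1 Categories and Types

We keep the notation of Dudau-Sofronie et al. (2003). Categories are built from basic categories, including the axiom $S$, with two binary operators. The reduction rules are
$$/(A,B)\;.\;A\to B,\qquad A\;.\;\backslash(A,B)\to B .$$
A CCG is a finite relation $G$ between words and categories. It is *rigid* if each word has at most one category. Its *structure language* is the set of its parse trees, with the categories deleted and the direction of each application kept.

The *type* $h(A)$ of a category is obtained by erasing the operators: $h$ fixes basic categories, and $h(/(A,B))=h(\backslash(A,B))=(h(A),h(B))$. The *typed language* $TL(G)$ consists of the sequences $\langle a_1,h(A_1)\rangle\cdots\langle a_n,h(A_n)\rangle$ such that $\langle a_i,A_i\rangle\in G$ and $A_1\cdots A_n\to^*S$. A grammar belongs to $\mathcal G_{Type}$ if distinct categories of the same word have distinct types. In particular, rigid grammars belong to $\mathcal G_{Type}$.

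Basic types have *order* 0, and $\mathrm{ord}(U,V)=\max(\mathrm{ord}\,U+1,\ \mathrm{ord}\,V)$. We write $\mathcal G^k_{Type}$ for the grammars of $\mathcal G_{Type}$ whose types have order at most $k$.

### 2.2 Headed Grammars

**Definition 1.** *A* headed grammar *is a context-free grammar with axiom $S$ whose rules are indexed by its letters $a\in\Delta$, the rule of $a$ having the form*
$$r(a)\to\alpha_a\,a\,\beta_a ,$$
*where $\alpha_a,\beta_a$ are strings of nonterminals. We call $r$ the* result map *and $|\alpha_a\beta_a|$ the* arity *of $a$. The grammar is* trim *if every letter occurs in a sentence and the set of nonterminals is $r(\Delta)$.*

The *head* of a derivation tree is the letter of its root rule.

A category of order at most one has the form $f_1(A_1,\dots f_k(A_k,X)\dots)$, with $f_i\in\{/,\backslash\}$ and with $A_i$ and $X$ basic. It corresponds to the rule $X\to\alpha\,a\,\beta$, where $\beta$ lists the forward arguments by increasing index and $\alpha$ lists the backward arguments by decreasing index. Since all arguments are basic, a word must consume all its arguments before it is consumed itself.

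Hence, for $G\in\mathcal G^1_{Type}$, the language $TL(G)$ is generated by a headed grammar $H_G$ whose letters are the typed words. The result map of $H_G$ can be read from the types. Conversely, every headed grammar can be written as a rigid CCG of order at most one.

### 2.3 The Class $\mathcal G^1_{Type}$

The restriction to order one loses no structure language. We need the following variant of the normal form of Dudau-Sofronie et al. (2003). Call a grammar of order at most one *repetition-free* if, in each of its categories, the arguments $A_1,\dots,A_k$ are distinct.

**Proposition 1.** *Every CCG has the same structure language as some repetition-free grammar of $\mathcal G^1_{Type}$.*

*Proof.* For each category $A$ used as an argument, each argument position $i$ and each operator $f$, create a basic category $A^{i,f}$, called a copy of $A$. We also count $S$ as a copy of itself. Whenever a word has a category $f_1(A_1,\dots f_n(A_n,R)\dots)$, with $n\ge0$ and $R$ not necessarily basic, the new grammar gives it $f_1(A_1^{1,f_1},\dots f_n(A_n^{n,f_n},R')\dots)$ for every copy $R'$ of $R$. The new types determine the operators and repeat no argument.

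Replacing copies by their originals turns a new parse into an old one. Conversely, in an old parse, follow each word through the applications in which it heads the functor. The category $R$ finally reached is either the root or an argument of another word, with a definite position and operator. This selects a copy $R'$, and these choices form a new parse with the same structure. □

## 3 Inclusion of Typed Languages

### 3.1 The Main Result

**Theorem 1.**

*(a) For $G,G'\in\mathcal G^1_{Type}$, the inclusion $TL(G)\subseteq TL(G')$ is decidable in polynomial time. It holds if and only if $TL(G)=TL(G')\cap\Delta^*$, where $\Delta$ is the set of typed words occurring in $TL(G)$.*

*(b) For $G,G'\in\mathcal G^2_{Type}$, the inclusion is undecidable. This remains true when $G$ and $G'$ are rigid, use two basic categories, and differ only in the directions of their operators.*

We prove (a) by showing that a few short sentences determine the whole language. We prove (b) by simulating weighted automata with headed grammars, and then hiding the nonterminals in the operators of higher-order categories.

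### 3.2 Order One

Fix a linear order on letters. The *weight* of a string, or of a tree, is its vector of letter counts. Weights are compared first by total length and then lexicographically. This is a well-order, compatible with addition.

An *occurrence* of $a$ in a language $L$ is a pair $(x,y)$ with $xay\in L$. We compare occurrences by the weight of $xay$, then by $|x|$, and then lexicographically by $xay$. Let $(x_a,y_a)$ be the *least occurrence* of $a$, and call $x_a\,a\,y_a$ the *least sentence* of $a$.

**Theorem 2.** *Let $L$ be generated by a trim headed grammar with result map $r$. From $r$ and the least occurrences of the letters, Algorithm 1 below computes a headed grammar for $L$ in polynomial time. In particular, these data determine $L$.*

*Example 1.* The following grammars have the same types, the type of $s$ being $(B,(A,(A,(B,S))))$:
$$\begin{array}{lll}S\to AB\,s\,AB,&A\to B\,a,&B\to b\mid B\,c;\\ S\to BA\,s\,BA,&A\to a\,B,&B\to b\mid B\,c.\end{array}$$
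They generate the same language with different constituents, so the true constituents cannot always be recovered. The least sentence of $c$ is $bcabsbab$, and that of the other letters is $babsbab$. The algorithm looks for the smallest possible constituents, and finds
$$S\to BAB\,s\,BAB,\qquad A\to a,\qquad B\to b\mid B\,c .$$

Let $H$ be a trim headed grammar for $L$. A *context* of a nonterminal $X$ is a pair $(u,v)$ of strings of letters with $S\Rightarrow^*uXv$. We compare contexts by the weight of $uv$, then by $|u|$, and then lexicographically by $uv$. The least one is $(u_X,v_X)$. Note that $u_S$ and $v_S$ are empty.

**Lemma 1.**

*(i) Each $X$ is the root of a unique tree of least weight, its* minimal tree*. We write $m(X)$ for its yield, extend $m$ to strings of nonterminals, and call its head $d_X$ the* default letter *of $X$.*

*(ii) If $r(a)=X$, then $x_a=u_X\,m(\alpha_a)$ and $y_a=m(\beta_a)\,v_X$.*

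*(iii) Among the letters with result $X$, the default letter is the unique one whose least sentence has least weight.*

*Proof.* Two trees of least weight with root $X$ contain the same letters. The head of the second therefore occurs in the first, where it heads a subtree with root $X$. By minimality this subtree is the whole tree, so the two heads agree. The immediate subtrees also have least weight, and they agree by induction. This proves (i).

The occurrences of $a$ are the pairs $(ux,yv)$ where $(u,v)$ is a context of $X$, $\alpha_a\Rightarrow^*x$ and $\beta_a\Rightarrow^*y$. Least weight forces $x=m(\alpha_a)$ and $y=m(\beta_a)$. With $x$ and $y$ fixed, these occurrences are ordered as their contexts are. This proves (ii), and (iii) follows from (i) and (ii). □

Subtrees of minimal trees are minimal. So a string $m(\gamma)$ contains only default letters, and each $d_Y$ in it heads a copy of the minimal tree of $Y$.

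By Lemma 1(ii), what we lack are the lengths $|u_X|$ and $|v_X|$. The next definition lists conditions that they must satisfy.

**Definition 2.** *Let $(i_X)$ be a family of natural numbers with $i_S=0$. Write $\bar x_a$ for $x_a$ without its first $i_{r(a)}$ letters. The family is a* left cut *if:*

- *(C1) for each $X$, the strings $x_a$ with $r(a)=X$ have a common prefix of length $i_X$;*
- *(C2) wherever a default letter $d_Y$ appears in a string $\bar x_a$, it is preceded in $\bar x_a$ by at least $|\bar x_{d_Y}|$ letters.*

Right cuts *$(j_X)$ and the strings $\bar y_a$ are defined symmetrically, by removing suffixes of the $y_a$.*

Cuts depend only on $r$ and the least occurrences. By Lemma 1, $(|u_X|)$ is a left cut and $(|v_X|)$ is a right cut. We call them the cuts of $H$.

---

**Algorithm 1** Reconstruct.

**Input:** the map $r$ and the pairs $(x_a,y_a)$.

1. Find the default letters by Lemma 1(iii).
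2. Set $i_S=0$. For $X\ne S$, let $i_X$ be the largest number allowed by (C1).
3. **While** (C2) fails in some $\bar x_a$, decrease $i_{r(a)}$ by one.
4. Compute $(j_X)$ symmetrically.
5. Put $\mu(X)=\bar x_{d_X}\,d_X\,\bar y_{d_X}$.
6. Decode each $\bar x_a$ and each $\bar y_a$ as follows. Choose in the string a letter $d_Y$ with $|\mu(Y)|$ largest, replace the factor $\mu(Y)$ around it by $Y$, and decode what remains on each side.

**Output:** the rules $r(a)\to\mathrm{decode}(\bar x_a)\;a\;\mathrm{decode}(\bar y_a)$.

---

**Lemma 2.** *There is a pointwise greatest left cut, and step 3 reaches it within $\sum_a|x_a|$ iterations. The same holds on the right.*

*Proof.* Let $(i'_X)$ be any left cut. We show that $i\ge i'$ throughout. This is true after step 2. Suppose that (C2) fails at a letter $d_Y$ preceded by $\pi$ letters in $x_a$, where $r(a)=X$. Then
$$i_X\le\pi<i_X+|x_{d_Y}|-i_Y .$$
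If $i_X=i'_X$, the same position violates (C2) for $i'$, because $i_Y\ge i'_Y$. So $i_X>i'_X$, and decreasing $i_X$ preserves $i\ge i'$. Since a left cut exists, the loop stops within the stated bound, at a left cut above all others. □

The essential point is that the greatest cuts, although computed from so few sentences, are correct for the whole language.

**Lemma 3.** *Some trim headed grammar for $L$ with result map $r$ has the greatest left and right cuts as its cuts.*

*Proof.* Among the trim headed grammars for $L$ with result map $r$, choose $H$ with $\sum_X(|u_X|+|v_X|)$ maximal. Let $(i_X)$ be the greatest left cut, and suppose that
$$W=\{X:\ |u_X|<i_X\}$$
is not empty. The argument on the right is symmetric.

We have $S\notin W$. For each $X\in W$, condition (C1) gives a nonempty string $z_X$ such that
$$m(\alpha_a)=z_X\,\bar x_a\quad\text{whenever } r(a)=X .$$
In particular, these $\alpha_a$ are nonempty.

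The *left branch* of a nonterminal $Y$ consists of $Y$, the first symbol of $\alpha_{d_Y}$, and so on. It ends at a nonterminal $Z$ with $\alpha_{d_Z}$ empty, which is therefore outside $W$. Let $\lambda(Y)$ be the first nonterminal of the branch that is outside $W$.

*Claim.* If $r(a)=X\in W$ and $\alpha_a$ begins with $Y$, then $\lambda(Y)=\lambda(X)$.

Say that $Z$ is *initial* in a string if the letter at position $|m(\alpha_{d_Z})|+1$ exists and is $d_Z$. Thus $Z$ is initial in $m(\alpha_a)$ exactly when a subtree with root $Z$ starts at the first letter, that is, when $Z$ is on the left branch of $Y$.

Suppose that such a $Z$ is outside $W$, so that $|\bar x_{d_Z}|=|m(\alpha_{d_Z})|$. The letter $d_Z$ in question must lie within $z_X$. Otherwise it would be preceded in $\bar x_a$ by only $|\bar x_{d_Z}|-|z_X|$ letters, contrary to (C2).

Hence the nonterminals outside $W$ on the left branch of $Y$ are exactly the nonterminals outside $W$ that are initial in $z_X$. This set does not depend on $a$, and $\lambda(Y)$ is its member $Z$ with the longest $m(Z)$. So $\lambda(Y)$ does not depend on $a$. For $a=d_X$ it equals $\lambda(X)$, which proves the claim.

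We now move $\lambda(X)$ out of every $X\in W$. Define a substitution by $\sigma(X)=\lambda(X)X$ for $X\in W$, and $\sigma(X)=X$ otherwise. Every $\sigma(Y)$ begins with $\lambda(Y)$. By the claim, when $r(a)=X\in W$ we can write $\sigma(\alpha_a)=\lambda(X)\alpha'_a$. For the other letters put $\alpha'_a=\sigma(\alpha_a)$. Let $H'$ have the rules
$$r(a)\to\alpha'_a\;a\;\sigma(\beta_a).$$

Let $K(\gamma)$ be the language derived from $\sigma(\gamma)$ in $H'$. By construction, for every $X$,
$$K(X)=\bigcup_{r(a)=X}K(\alpha_a)\,a\,K(\beta_a).$$
These are the equations of $H$. Every rule contains a letter, so their solution is unique, by induction on the length of strings. Hence $K(\gamma)$ is the language derived from $\gamma$ in $H$. In particular $H'$ generates $L$, and it is trim.

Let $m'$ give the minimal yields in $H'$. Then $|m'(\sigma(\gamma))|=|m(\gamma)|$ for every $\gamma$. So $|m'(\alpha'_a)|<|m(\alpha_a)|$ when $r(a)\in W$, while the minimal lengths of all other left and right parts of rules are unchanged. By Lemma 1(ii), the left cut has increased on $W$ and no other value of either cut has changed. This contradicts the choice of $H$. □

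*Proof of Theorem 2.* Take the grammar of Lemma 3. By Lemmas 1 and 2, the algorithm computes $\bar x_a=m(\alpha_a)$, $\bar y_a=m(\beta_a)$ and $\mu=m$ for this grammar. In a string $m(\gamma)$, a letter $d_Y$ with $|m(Y)|$ largest cannot head a proper subtree of another tree. It therefore heads one of the symbols of $\gamma$. So step 6 recovers $\alpha_a$ and $\beta_a$. Each step takes polynomial time. □

To pass from equality to inclusion we count contexts. A *context tree* for $X$ is a derivation tree for some $S\Rightarrow^*uXv$, with an open leaf $X$. Let $\kappa(X)$ be the least weight of such a tree.

**Lemma 4.** *A context tree for $X$ of weight $\kappa(X)$ is determined by its context $(u,v)$.*

*Proof.* We use induction on $\kappa(X)$. Consider the path from the root to the open leaf. The subtrees off this path are minimal. The part above a node $Y$ of the path has weight $\kappa(Y)$, so $\kappa$ increases strictly along the path. Fill the open leaf with the minimal tree of $X$. All non-default letters of the sentence $u\,m(X)\,v$ head nodes of the path.

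If there is no such letter, the filled tree is the minimal tree of $S$. Otherwise, let $b$ be the lowest one. It occurs once, and it can be recognized as the non-default letter of the sentence with the largest $\kappa(r(b))$. Its subtree consists of $b$ and minimal trees. The position of $b$ therefore gives the context of $r(b)$, and the induction hypothesis gives the rest of the tree.

In both cases $(u,v)$ determines the filled tree. It also determines the filled node, whose head is at position $|u|+|m(\alpha_{d_X})|+1$. □

*Proof of Theorem 1(a).* We may assume that $TL(G)$ is nonempty and that every letter of $\Delta$ is a letter of $H_{G'}$, the other cases being immediate. Let $H$ and $H'$ be the restrictions of $H_G$ and $H_{G'}$ to $\Delta$.

The two rules of a letter have the same left side, and their right sides are permutations of each other. Permuting children therefore gives weight-preserving bijections between the trees, and between the context trees, of $H$ and $H'$. In particular, both grammars are trim.

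The occurrences of $a$ of least weight are the pairs $(u\,m(\alpha_a),\,m(\beta_a)\,v)$ where $(u,v)$ is a context of $r(a)$ of least weight. By Lemma 4 and the bijections, they have the same weight and are equal in number in $L(H)$ and in $L(H')$. If $L(H)\subseteq L(H')$, these two finite sets coincide, and so do their least elements. Theorem 2 then gives $L(H)=L(H')$. Thus inclusion, equality, and agreement of all least occurrences are equivalent.

It remains to test this agreement, although the strings may be exponentially long. Their weights have polynomially many bits. Knuth's (1977) extension of Dijkstra's algorithm finds the default letters, and hence straight-line programs for the strings $m(X)$.

For $X\ne S$, the least context of $X$ is the least of the pairs $(u_Yx,\,yv_Y)$, where $xXy$ is obtained from the right side of a rule for $Y$ by keeping one $X$ and applying $m$ to the other nonterminals. Dijkstra's algorithm therefore builds straight-line programs for all $u_X$ and $v_X$. Equality of strings given by such programs is decidable in polynomial time (Plandowski, 1994), and lexicographic comparison follows by binary search on prefixes. We obtain programs for $x_a$ and $y_a$ in both grammars, and compare them. □

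### 3.3 Order Two

We reduce from the following problem, which is undecidable (Krob, 1994; Almagor, Boker and Kupferman, 2011).

> Given a nondeterministic finite automaton $\mathcal A$ whose transitions carry integers, does every string label an accepting path of sum at most 0?

From now on we denote a letter by its rule, with a dot in place of the letter. Different letters may have the same rule.

*Example 2.* Let $k=(C\to\bullet AC)$, $a=(A\to\bullet)$, $c=(C\to\bullet)$ and $f=(A\to AC\bullet)$. The string $kacf$ can attach to an $A$ on its left or to a $C$ on its right:
$$A\Rightarrow^*A\,(kac)\,f,\qquad C\Rightarrow^*k\,(acf)\,C .$$
In the first case $f$ acts on the outer $A$. In the second it acts on a private $A$ supplied by the string itself. We use this choice to take or to skip a transition.

Let $\mathcal M$ be a finite automaton with initial state $s$, in which two consecutive transitions never have the same label. Each transition has an integer cost of at least 1, and is either *enabled* or *disabled*. Disabled transitions will be needed only in Section 4.

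The nonterminals are the states and six further symbols $S,A,B,C,T,U$. Put
$$\mathrm{open}(X_0\cdots X_k)=(X_0\to\bullet X_1)\cdots(X_{k-1}\to\bullet X_k)(X_k\to\bullet).$$
The *guard* $g_\delta$ of a transition $\delta$ is $(B\to B\bullet)$ if $\delta$ is enabled, and $(B\to\bullet B)$ otherwise. If $\delta$ goes from $p$ to $q$ with cost $n$, its *block* is the concatenation of three parts:
$$\begin{array}{ll}
\text{I.}&(C\to\bullet TC)\ \ \mathrm{open}((TU)^nTpB)\ \ g_\delta\\
\text{II.}&(C\to\bullet)\,(B\to C\bullet)\,(p\to pB\bullet)\\
\text{III.}&\big((U\to U\bullet)(T\to T\bullet)\big)^n\ \,(T\to T\bullet q)\ \ \mathrm{open}(qA).
\end{array}$$
For a label $\ell$, the string $\mathrm{row}(\ell)$ consists of the *opening* $(B\to\bullet B)$, then the blocks of all transitions labelled $\ell$, and then the *closing* $(C\to\bullet)(A\to AC\bullet)$. Finally,
$$\mathrm{code}(M,\ell_1\cdots\ell_k)=\mathrm{open}((TU)^MTsA)\ \mathrm{row}(\ell_1)\cdots\mathrm{row}(\ell_k)\ (S\to T\bullet).$$

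**Lemma 5.** *The string $\mathrm{code}(M,w)$ derives from $S$ if and only if $\mathcal M$ has a path from $s$, labelled $w$, made of enabled transitions and of total cost at most $M$.*

*Proof.* We use the shift-reduce parser for headed grammars. Its stack holds items $[X/\beta]$, each standing for an $X$ that still lacks the right arguments $\beta$. An item with $\beta$ empty is *complete* and is written $[X]$. There are two moves.

- A *shift* reads $(X\to Y_1\cdots Y_l\bullet\beta)$ and replaces the top items $[Y_1]\cdots[Y_l]$ by $[X/\beta]$.
- A *reduction* replaces the top items $[X/Y\beta][Y]$ by $[X/\beta]$.

Runs from the empty stack to $[S]$ are exactly the left-to-right traversals of derivation trees. We write
$$\langle X_0\cdots X_k\rangle=[X_0/X_1]\cdots[X_{k-1}/X_k][X_k].$$
Reading $\mathrm{open}(\gamma)$ pushes $\langle\gamma\rangle$, and a reduction inside $\langle\gamma\rangle$ deletes the last symbol of $\gamma$.

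*Step 1: the two ways of reading a block.* Consider a successful run. Let $\Pi$ be the stack on which the first letter of a block is shifted. When the first letter of part II is about to be shifted, the items above $\Pi$ are one of the following, with an additional $[B/B]$ on top if $\delta$ is disabled:

1. $[C/TC]\langle\gamma\rangle$, where $\gamma$ is a nonempty prefix of $(TU)^nTpB$;
2. $[C/C]$.

In case 1, the new $[C]$ cannot be reduced. It becomes $[B]$, and must absorb the additional $[B/B]$ if there is one. The shift of $(p\to pB\bullet)$ then forces $\gamma=(TU)^nTp$. Each pair $(U\to U\bullet)(T\to T\bullet)$ of part III needs a $U$ and removes at least one. So the block ends with the stack
$$\Pi\,[C/TC]\,\langle TqA\rangle .$$
We call this reading *passive*. It is always available, and afterwards the items above $\Pi$ can be reduced to $[C/C]$.

In case 2, the transition must be enabled and the new $[C]$ must absorb $[C/C]$. Otherwise that item would separate $[B]$ from any $[p]$. After this, $[C]$ can absorb only further items $[C/C]$. Likewise $[B]$ can absorb only items $[B/B]$, since an item $[p'/B]$ never survives its block. Hence
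$$\Pi=\Pi_0\,[p]\,[B/B]^i\,[C/C]^j$$
for some $i,j\ge0$, and part III starts from $\Pi_0[p]$. We call this reading *active*.

*Step 2: the active blocks form a path.* We show that at the end of the initial $\mathrm{open}$, and at the end of each active block, the stack is
$$\Gamma=\langle(TU)^{M'}TqA\rangle ,$$
where the active blocks so far form a path from $s$ to $q$ of cost at most $M-M'$. This is true initially.

From such a moment until the next active block, look at the stack between openings, blocks and closings. It has the form $\Gamma'J$, where $\Gamma'$ is obtained from $\Gamma$ by reductions and $J$ does not mention $U$. Indeed, an opening adds $[B/B]$, a passive block adds some $[C/TC]\langle Tq'A\rangle$, and a closing removes a sequence of items $[C/C]$ lying directly on an $[A]$. No reduction joins an item of $J$ to one of $\Gamma'$, because $\Gamma'$ ends with a complete item.

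At the next active block we have $\Gamma'J=\Pi_0[p][B/B]^i[C/C]^j$. If this $[p]$ were in $J$, part III could not find a $[U]$. So it is the last item of $\Gamma'$. It follows that $p=q$ and
$$J=[B/B]^i\,[C/C]^j. \tag{1}$$
Part III removes at least $n$ symbols $U$ and installs the target state, which completes the induction.

Note also that $J$ is empty when the last letter $(S\to T\bullet)$ is shifted, since the stack must then be $[T]$.

*Step 3: each row has exactly one active block.* Suppose that some row has none. This row contains a block, since otherwise its closing fails. So $J$ contains the $[B/B]$ of its opening, directly followed by an item $[C/TC]$ or $[C/C]$. Until the next active block, the second item can only change from $[C/TC]$ to $[C/C]$. In particular no closing can remove it, because it lies on $[B/B]$.

If this row is the last one, $J$ is not empty at the end. Otherwise the next opening puts another $[B/B]$ above these two items, and $J$ can no longer become empty or take the form (1). Both cases are impossible.

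Two active blocks in one row would give consecutive transitions with the same label. So each row has exactly one, and Step 2 gives the required path.

*Step 4: the converse.* Given a path, read each row as follows. Reduce $\langle\cdots pA\rangle$ to $\langle\cdots p\rangle$ and shift the opening. Read the block of the chosen transition actively, removing exactly $n$ symbols $U$. Read every other block passively and reduce its items to $[C/C]$. The active block removes the items left before it, and the closing removes those left after it. After the last row, reduce the stack to $[T]$ and shift the last letter. □

We also need a grammar that generates only codes and gives each letter the same arity as above. Give a letter of arity $k$ the *excess* $1-k$, give a nonterminal the excess 1, and extend excess additively to strings.

**Lemma 6.** *Let $z$ be a string of excess 1, made of nonterminals and of one or more distinct letters with prescribed arities. For any nonterminal $X$, these letters can be given rules of the prescribed arities such that $X\Rightarrow^*z$, each intermediate node of the derivation being labelled by its own new nonterminal.*

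*Proof.* Replace each letter of arity 0 by a new nonterminal. Suppose that letters of arities $k_1,\dots,k_n\ge1$ remain, where $n\ge1$. Let $z_0,\dots,z_n$ be the numbers of nonterminals before, between and after them. Then $\sum z_i=1+\sum(k_i-1)$, so $z_{i-1}+z_i\ge k_i$ for some $i$. Group the $i$-th letter with $k_i$ neighbouring nonterminals under a new nonterminal. This preserves the excess. Repeat until a single nonterminal remains, and rename it $X$. □

*Proof of Theorem 1(b).* Let $K\ge1$ exceed the absolute values of the integers of $\mathcal A$. Build $\mathcal M$ with new states $s,f$ and two states $q,q'$ for each state $q$ of $\mathcal A$. Its transitions, all enabled, are:

- $(p,\ell,q')$ with cost $K+z$, for each transition $(p,\ell,q)$ of $\mathcal A$ carrying $z$;
- $(q',\#,q)$ with cost 1, for each $q$;
- $(s,\vdash,q)$ for each initial $q$, and $(q,\dashv,f)$ for each final $q$, with cost 1.

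For $w=\ell_1\cdots\ell_k$, put
$$t(w)=\mathrm{code}\big(2+(K+1)k,\ \vdash\ell_1\#\cdots\ell_k\#\dashv\big).$$
By Lemma 5, $t(w)$ derives from $S$ if and only if $w$ has an accepting path of sum at most 0 in $\mathcal A$.

Let $o=(T\to\bullet U)(U\to\bullet T)$ and $\omega=(S\to T\bullet)$. Then
$$t(w)=P_{\ell_k}\cdots P_{\ell_1}\;E\;Q_{\ell_1}\cdots Q_{\ell_k}\;F\;\omega ,$$
where
$$P_\ell=o^{K+1},\quad Q_\ell=\mathrm{row}(\ell)\,\mathrm{row}(\#),\quad E=o^2\,\mathrm{open}(TsA)\,\mathrm{row}(\vdash),\quad F=\mathrm{row}(\dashv).$$
Use a separate letter for each position of these finitely many strings. The displayed rules define a headed grammar $H'$.

Every $\mathrm{open}(\gamma)$ has excess 1, and each of the three parts of a block has excess 0. So rows have excess 0, as does $o$. The strings $P_\ell XQ_\ell$, $E$ and $XF$ therefore have excess 1. By Lemma 6, there is a headed grammar $H$, with the same letters and arities as $H'$, whose derivations are composed of
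$$X\Rightarrow^*P_\ell XQ_\ell,\qquad X\Rightarrow^*E,\qquad Y\Rightarrow^*XF,\qquad S\to Y\omega .$$
Its language is exactly the set of all $t(w)$. Hence $L(H)\subseteq L(H')$ if and only if $\mathcal A$ is a positive instance.

It remains to hide the nonterminals. Take a second basic category $e$, and let
$$\theta=(e,(e,\dots(e,S)\dots))$$
have $n\ge1$ arguments, with $2^n$ at least the number of nonterminals. There are $2^n$ categories of type $\theta$. Write $H$ and $H'$ as rigid CCGs, and replace the nonterminals other than $S$ by distinct categories of type $\theta$. Call the resulting grammars $G$ and $G'$.

No string reduces to $e$, so categories of type $\theta$ are never applied to an argument. A letter can serve as an argument only after it has consumed all the arguments of its rule. The substitution therefore changes neither string language.

In both grammars, $\omega$ has type $(\theta,S)$. Every other letter has type $\theta$, $(\theta,\theta)$ or $(\theta,(\theta,\theta))$, according to its arity. So $G$ and $G'$ have the same types, of order at most two, and $TL(G)\subseteq TL(G')$ if and only if $L(H)\subseteq L(H')$. □

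**Corollary 1.** *Equality of typed languages is undecidable for CCGs with at most two categories per word.*

*Proof.* Use disjoint sets of categories of type $\theta$ for $H$ and $H'$. No parse can then mix the two grammars, so $TL(G\cup G')=TL(G)\cup TL(G')$. This equals $TL(G')$ exactly when the inclusion holds. □

## 4 Learning from Typed Examples

### 4.1 An Efficient Learner

We consider learners that map finite sets of typed examples to grammars. A finite set $C\subseteq L$ is a *characteristic sample* for $L$ if the learner returns one and the same grammar for $L$ on every finite $D$ with $C\subseteq D\subseteq L$ (see de la Higuera, 1997). The existence of such samples implies identification in the limit in the sense of Gold (1967).

**Theorem 3.** *There is a polynomial-time learner with the following properties, for every $G\in\mathcal G^1_{Type}$.*

*(a) The least sentences of $TL(G)$, one for each typed word occurring in it, form a characteristic sample. The hypothesis is a rigid CCG over typed words whose string language is $TL(G)$.*

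*(b) If $G$ is repetition-free, the learner also recovers $G$ itself from the same samples, apart from assignments used in no sentence.*

*Proof.* The learner finds the least occurrence of each letter within $D$, reads $r$ from the types, and runs Algorithm 1. If a step is impossible, for example because a cut value becomes negative, it returns the empty grammar. When $D$ contains the least sentences of $TL(G)$, the least occurrences within $D$ are those of $TL(G)$. So (a) follows from Theorem 2.

For (b), we use the notation of Section 3.2 for the trimmed grammar $H_G$. The types of the default letters give the weight of every $m(X)$. These vectors are linearly independent, since $m(X)$ contains $d_X$ once and otherwise only letters $d_Y$ with $m(Y)$ shorter.

Suppose that $|u_X|$ and $|v_X|$ are known, as they are for $X=S$. For each $a$ with $r(a)=X$, Lemma 1(ii) gives $m(\alpha_a)$. By linear independence, its weight tells which nonterminals occur in $\alpha_a$. As the arguments of $a$ are distinct, this fixes every operator in the category of $a$.

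For each argument $Y$ of $a$, we can now locate the factor $m(Y)$ in the least sentence of $a$, and the unique $d_Y$ in that factor. This gives $|m(\alpha_{d_Y})|$ and $|m(\beta_{d_Y})|$, and hence $|u_Y|$ and $|v_Y|$. Every nonterminal is reached in this way, in polynomial time. □

The least sentences can be exponentially long in the size of $G$, but no learner can avoid sentences of this length. Any sample that exhibits all the typed words contains, for each of them, a sentence at least as long as its least sentence. Our characteristic sample is thus at most $|\Delta|$ times as long as any such sample.

Proposition 1 and Theorem 3(b) give the following consequence.

**Corollary 2.** *Every structure language of a CCG is that of a grammar which this learner identifies exactly, in polynomial time, from a characteristic sample of one typed sentence per assignment.*

### 4.2 Arbitrary Samples

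Theorem 3 promises nothing until the least sentences have appeared. Two natural ways of asking for more are intractable, already at order one.

**Theorem 4.**

*(a) It is NP-complete to decide whether a finite set of typed strings is contained in $TL(G)$ for some $G\in\mathcal G_{Type}$. Hardness holds for types of order at most one with at most two arguments.*

*(b) If the typed languages of $\mathcal G^1_{Type}$ are PAC-predictable in polynomial time from positive and negative examples, then so are deterministic finite automata.*

By Kearns and Valiant (1994), the conclusion of (b) would give a probabilistic polynomial-time algorithm for inverting RSA.

*Proof.* Both parts use the fact that a guard has type $(B,B)$ whether its transition is enabled or not.

(a) For membership in NP, guess the operators of each typed word and parse the sample. For hardness, we reduce from satisfiability of formulas in which each clause is entirely positive or entirely negative (Gold, 1978).

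For each variable $v$, take a letter $g_v$ of type $(B,B)$. We regard $v$ as true when $g_v$ takes its argument on the left. For a positive clause, take an automaton with two states and, for each variable $v$ of the clause, one transition from the first state to the second, with label $\ell$, cost 1 and guard $g_v$. Put $\mathrm{code}(1,\ell)$ in the sample. For a negative clause, use the mirror image of this construction, with the same guards and with all other letters new. By Lemma 5, if the letters other than the guards have their intended rules, each of these strings is generated exactly when its clause is satisfied.

We force the intended rules with further strings. For each nonterminal $Y\ne S$, take new letters $\hat Y$ of type $Y$ and $\rho_Y$ of type $(Y,S)$. For each non-guard letter $a$ with intended rule $X\to\alpha\,a\,\beta$, add the string $\rho_X\,\hat\alpha\,a\,\hat\beta$, omitting $\rho_X$ if $X=S$. This string is generated when $a$ has its intended rule and $\rho_X$ takes its argument on the right. Conversely, in any parse the letters $\hat Y$ must be the arguments of $a$. As none of our rules repeats an argument, this fixes the operators of $a$.

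(b) Let $\mathcal A$ have $n$ states, all initial and final, and all possible transitions over $\{0,1\}$, each carrying 0. Build $\mathcal M$ and $t(w)$ as in the proof of Theorem 1(b), keeping the nonterminals as basic categories.

A deterministic automaton $\mathcal D$ on these $n$ states defines a rigid grammar $G_{\mathcal D}$ of order one and of polynomial size. In it we enable the transitions labelled $\#$, and those that correspond to the transitions, the initial state and the final states of $\mathcal D$. The typed string $t(w)$ depends only on $n$ and $w$, and is computable in polynomial time. By Lemma 5, it belongs to $TL(G_{\mathcal D})$ exactly when $\mathcal D$ accepts $w$. Applying $t$ to the examples thus turns a predictor for the grammars into a predictor for the automata. □

## 5 Conclusion

Inclusion of typed languages in $\mathcal G_{Type}$ passes from polynomial time to undecidability between order one and order two. At order one, the type of a word reveals the label of the phrase that it heads, and this is the only part of the type that Algorithm 1 uses. At order two, such labels can be stored in the operators, which types erase. A learner for all of $\mathcal G_{Type}$ therefore cannot call on a general inclusion test, whereas a learner for order one needs none.

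Theorem 3 can be compared with the result of Besombes and Marion (2008), which also allows several categories per word and runs in polynomial time, but needs the structures as input. In Corollary 2 the structures are part of what is learned. Lemma 3 is in the spirit of the earliest normal forms of tree-to-word transducers (Laurence et al., 2011), with the difference that no input tree is observed here.

Two questions remain open for $\mathcal G_{Type}$ at order two and above: whether equality of typed languages is decidable, and whether small characteristic samples exist.
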